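# Counterfactually Fair Representation beyond Gaussian Causal Models: Necessary and Sufficient Conditions for Individual Fairness and Statistical Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually fair representations (CFR) are known to satisfy individual fairness when the latent variable and the noise are both Gaussian. Under further assumptions, they also satisfy statistical parity. We determine how far this extends when both distributions are log-concave and the noise has full support. For every such noise, we find the best individual fairness constants that hold for all log-concave priors, up to universal factors that do not depend on the dimension. The constants are given by the inradius and circumradius of explicit convex sets attached to the noise, and no smoothness is needed. We also prove a converse for a single Gaussian prior whose contribution to the features has full rank. In that case, CFR satisfies both fairness notions if and only if the noise distributions of the groups are translates of one another and the inradii are bounded away from zero.

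## 1 Introduction

Predictions about people are often expected to meet several fairness requirements at once. Three common ones are 1) *statistical parity* (SP), under which all groups have the same distribution of predictions; 2) *individual fairness* (IF), under which the prediction is a Lipschitz function of the individual (Dwork et al., 2012); and 3) *counterfactual fairness* (CF), under which an intervention on the sensitive attribute does not change the prediction (Kusner et al., 2017).

These notions differ in general (Silva, 2024), but CF and SP are related in particular causal models (Rosenblatt & Witter, 2023; Anthis & Veitch, 2023). The closest earlier work is *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness*, which we cite as [GCM]. It studies the randomized representation $H$ of Zuo et al. (2023) and its mean $r$ in the Gaussian Causal Model (GCM). Its Theorems 1 and 2 give IF for both representations. Its Theorem 3 gives SP, assuming in the case of $r$ that the sensitive attribute is uniform and acts linearly. The IF proof uses the closed form of the Gaussian posterior, and no necessary conditions are given.

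Here we replace Gaussianity by necessary and sufficient conditions within the log-concave class. Log-concavity alone is not enough. With Laplace noise, $H$ is always individually fair but $r$ need not be. With noise density proportional to $e^{-|y|^4}$, the roles are reversed. Theorem 1 explains both cases through matching upper and lower bounds, which to our knowledge are also new as results on the stability of Bayesian posteriors.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs and a comparison with related work.

## 2 Preliminaries

### 2.1 Fairness notions

An individual has features $X\in\mathbb R^d$, a sensitive attribute $A\in\mathcal A\subset\mathbb R$, and a latent variable $U\in\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $d_{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$ for total variation. The distance $\mathcal W_\infty(\mu,\nu)$ is the least $\delta$ for which $\mu$ and $\nu$ can be coupled to lie within distance $\delta$ almost surely. It dominates every Wasserstein distance $\mathcal W_p$ and the distance between the means.

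A prediction satisfies CF if its law given $X=x,A=a$ is unchanged by interventions on $A$. It satisfies SP if it is independent of $A$. It satisfies IF if it is Lipschitz in $(x,a)$. As in [GCM], IF is measured by $d_{TV}$ for randomized predictions and by $|\cdot|$ for deterministic ones.

### 2.2 Counterfactually fair representation

Let $\bar s(u)$ be a symmetric function of the counterfactual means $\mathbb E[X_{A\leftarrow a}\mid U=u]$, $a\in\mathcal A$. We assume throughout that $\bar s$ is $L_s$-Lipschitz.

**Definition 1** (CFR; Zuo et al., 2023, and [GCM]). Draw $\tilde U$ from the posterior of $U$ given $X=x,A=a$. The randomized and deterministic representations are
$$H(x,a)=[\bar s(\tilde U),\tilde U],\qquad r(x,a)=\mathbb E\,H(x,a).$$

### 2.3 Problem formulation

We address two questions.

1. For which noise distributions is CFR individually fair uniformly over log-concave priors, and with what constants?
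2. For a fixed Gaussian prior, which log-concave noise distributions preserve both IF and SP?

## 3 Theoretical Result

### 3.1 Connection between CF and IF

**Definition 2** (Log-concave Causal Model (LCM)). Let $q=e^{-V}$ be a probability density, where $V:\mathbb R^d\to\mathbb R$ is convex. Let $\alpha,\sigma\ge0$, not both zero. An LCM with parameters $(q,\alpha,\sigma)$ is a model
$$X=WU+f(A)+\varepsilon$$
in which

1. $U$, $A$ and $\varepsilon$ are independent, and $\varepsilon$ has density $q$;
2. $U$ has density $F(u)e^{-\alpha|u|^2/2}$ for some log-concave $F\ge0$;
3. the matrix $W$ satisfies $|Wu|\ge\sigma|u|$ for all $u$.

Taking $\alpha=0$ allows every log-concave prior, and taking $\sigma=0$ allows every matrix. Every GCM is an LCM with $\sigma=0$ and $\alpha=1/\|\mathrm{Cov}(U)\|$.

The posterior depends on $(x,a)$ only through the residual $z=x-f(a)$:
$$\pi_z(du)\propto q(z-Wu)F(u)e^{-\alpha|u|^2/2}\,du.$$
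Intervening on $A$ with $U$ and $\varepsilon$ fixed does not change $z$, so both representations satisfy CF.

**Definition 3** (Cells of the noise). The cell at $y\in\mathbb R^d$ is
$$B_y=\{h:\Delta_y(h)\le1\},\qquad \Delta_y(h)=V(y+h)+V(y-h)-2V(y).$$
Since $V$ is continuous, convex and tends to infinity, $B_y$ is a compact symmetric convex set with $0$ in its interior. Let $\rho(y)$ be its inradius and $R(y)$ its circumradius. With the convention $1/0=\infty$, set
$$\Lambda=\sup_y\frac1{\rho(y)},\qquad \kappa=\sup_y\frac{R(y)}{\rho(y)},\qquad \Gamma=\sup_y\frac{\min\{R(y)/\sigma,\ 1/\sqrt\alpha\}}{\rho(y)}.$$

Thus $\Gamma=\Lambda/\sqrt\alpha$ when $\sigma=0$, and $\Gamma=\kappa/\sigma$ when $\alpha=0$. Our main theorem shows that these quantities are the individual fairness constants, up to universal factors.

**Theorem 1.** Fix $(q,\alpha,\sigma)$. Let $L_{TV},L_\infty,L_{\rm mean}\in[0,\infty]$ be the suprema of
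$$\frac{d_{TV}(\pi_z,\pi_{z'})}{|z-z'|},\qquad \frac{\mathcal W_\infty(\pi_z,\pi_{z'})}{|z-z'|},\qquad \frac{|\mathbb E_{\pi_z}U-\mathbb E_{\pi_{z'}}U|}{|z-z'|}$$
over all $z\ne z'$ and all LCMs with these parameters, of any latent dimension. Then
$$\frac\Lambda5\le L_{TV}\le\Lambda,\qquad\qquad \frac\Gamma{360}\le L_{\rm mean}\le L_\infty\le9\Gamma. \tag{1}$$
Both lower bounds hold even if $U$ is restricted to scalar Gaussian variables.

A uniform guarantee for $H$ therefore exists exactly when the cells do not become arbitrarily thin. A guarantee for $r$ over all log-concave priors exists exactly when they do not become arbitrarily elongated. The upper bounds pass to the representations and to predictors as follows.

**Theorem 2.** Consider an LCM in which $f$ is $L_f$-Lipschitz, and put $\delta=\sqrt{1+L_f^2}\,|(x,a)-(x',a')|$. For every measurable predictor $g$,
$$d_{TV}\big(g(H(x,a)),g(H(x',a'))\big)\le\Lambda\delta.$$
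If $g$ is $L_g$-Lipschitz, then
$$\max\Big\{\big|g(r(x,a))-g(r(x',a'))\big|,\ \mathcal W_\infty\big(g(H(x,a)),g(H(x',a'))\big)\Big\}\le9\Gamma L_g\sqrt{1+L_s^2}\;\delta.$$

**Example 1.** The constants of three noise distributions are listed below. Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the Gaussian covariance.

| Noise | $\Lambda$ | $\kappa$ |
|---|---|---|
| Gaussian | $1/\sqrt{\lambda_{\min}}$ | $\sqrt{\lambda_{\max}/\lambda_{\min}}$ |
| Laplace, $q\propto e^{-\lVert y\rVert_1}$, $d\ge2$ | $2\sqrt d$ | $\infty$ |
| Quartic, $q\propto e^{-\lvert y\rvert^4}$ | $\infty$ | at most $\sqrt3$ |

By the first row, Theorem 2 with $\sigma=0$ contains Theorems 1 and 2 of [GCM]. The $\mathcal W_\infty$ bound also gives a further guarantee: the randomized predictions for two similar individuals can be coupled to be close with probability one.

When $\kappa=\infty$, the failure of IF can occur within a single model.

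**Example 2.** Take $d=m=2$, $W=I$, Laplace noise, and the log-concave prior proportional to $e^{-u_1}\mathbf 1\{u_1\ge u_2^2\}$. For each fixed $t$, as $n\to\infty$,
$$\mathbb E_{\pi_{(n,t)}}U_1=\frac n2+\frac{t^2}2+\frac54+o(1). \tag{2}$$
Changing $t$ to $t+1$ changes this mean by $t+\frac12+o(1)$, so $r$ is not Lipschitz. In contrast, $H$ satisfies IF for every Lipschitz $f$, by Theorem 2.

Some restriction on the prior is also needed. With standard Gaussian noise, $W=1$, and $U$ uniform on $\{-t,t\}$, the posterior mean is $t\tanh(tz)$. Its Lipschitz constant $t^2$ is unbounded in $t$.

### 3.2 Connection between CF and SP under LCM

The linearity and uniformity assumptions in Theorem 3 of [GCM] can be dropped. This part is elementary and uses the residual argument of Kusner et al. (2017).

**Theorem 3.** In every LCM, $H(X,A)\perp A$ and $r(X,A)\perp A$, for any measurable $f$ and any distribution of $A$.

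### 3.3 Necessity under a fixed Gaussian prior

Theorem 1 concerns the worst case over priors, and an LCM assumes that $A$ only shifts the features. We now fix one Gaussian prior and let each group have its own noise.

**Theorem 4.** Let $\mathcal A$ be finite, with every group having positive probability. Let $U$ be a nondegenerate Gaussian vector, independent of $A$, with $\mathrm{Cov}(WU)$ positive definite. In group $a$, let $X=WU+\varepsilon_a$, where $\varepsilon_a$ is independent of $(U,A)$ and has a positive log-concave density $q_a$. Then:

1. $r(X,A)\perp A$ if and only if the densities $q_a$ are translates of one another.
2. For each $a$, the map $x\mapsto H(x,a)$ is Lipschitz in total variation if and only if $\Lambda(q_a)<\infty$.

Consequently, $H$ and $r$ both satisfy IF and SP if and only if $q_a=q(\cdot-f(a))$ for some function $f$ and some density $q$ with $\Lambda(q)<\infty$.

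Together, Theorems 1–4 show that one Gaussian prior is a sufficient test. If the conclusions of [GCM] hold for that prior, they hold for every matrix $W$ and every strongly log-concave prior.

## 4 Conclusion

In log-concave causal models, the cells of the noise determine the individual fairness of CFR. Their inradius governs the randomized representation. Their eccentricity governs the deterministic one when the prior is an arbitrary log-concave density. Under a full-rank Gaussian prior, statistical parity of the deterministic representation holds exactly when the sensitive attribute acts by translation.

**Limitation and Social Impact**

The results assume a known causal model that is linear in $U$ and has noise of full support. The numerical factors in (1) are not optimized, and a particular prior may have a smaller constant than the worst case. Whether Euclidean distance is a suitable measure of similarity depends on the application. We report no experiments.

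# A Proofs

We use Lemmas 1–3 of Appendix B and the following published results.

**Localization** (Kannan et al., 1995, Section 2). Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\mathbb R^m$. An exponential needle is an integral of the form $\int_Nf=\int_If(u_0+te)e^{\gamma t}dt$, where $I$ is a compact interval, $|e|=1$ and $\gamma\in\mathbb R$. Suppose that $\int_Nf_1\int_Nf_2\le\int_Nf_3\int_Nf_4$ for every exponential needle. Then $\int Ff_1\int Ff_2\le\int Ff_3\int Ff_4$ for every compactly supported log-concave $F$.

**Coupling** (Strassen, 1965). Let $\mu,\nu$ be probability measures on $\mathbb R^m$. If $\mu(S)\le\nu\{u:\mathrm{dist}(u,S)\le\delta\}$ for every closed $S$, then $\mathcal W_\infty(\mu,\nu)\le\delta$.

**Moment measures** (Cordero-Erausquin & Klartag, 2015, Proposition 1 and Theorem 2). Let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\int e^{-\psi}=1$. The image of $e^{-\psi}dx$ under $\nabla\psi$ determines $\psi$, among such functions, up to translation of its argument.

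## A.1 Theorem 1: upper bounds

*Proof.* The inequality $L_{\rm mean}\le L_\infty$ follows by taking expectations in a coupling. Fix an LCM and $z\ne z'$, and put
$$\delta_1=\Lambda|z-z'|,\qquad \delta_2=9\Gamma|z-z'|.$$
Each bound needs proof only when its constant is finite.

**Step 1: smoothing.** Let $V_\eta$ be the convolution of $V$ with a smooth probability density supported in the ball of radius $\eta$. It is smooth and convex, and $V_\eta\to V$ locally uniformly as $\eta\to0$.

Each inequality of Lemma 1 bounds $|p'-p|$ by an affine function of $p'-p$ that does not depend on the base point $y$. The gradient $\nabla V_\eta$ is an average of translates of the almost everywhere defined $\nabla V$. By Jensen's inequality, $V_\eta$ satisfies both inequalities with the same $\Lambda$ and $\Gamma$.

**Step 2: one needle.** Fix a needle with points $u(t)=u_0+te$, $t\in I$. For $\theta\in[0,1]$, let $z_\theta=z+\theta(z'-z)$. Let $P_\theta$ be the probability measure on $I$ with density $p_\theta=e^{-\psi_\theta}$, where
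$$\psi_\theta(t)=V_\eta(z_\theta-Wu(t))+\tfrac\alpha2|u(t)|^2-\gamma t+c_\theta$$
and $c_\theta$ normalizes. Put $h_\theta(t)=\langle\nabla V_\eta(z_\theta-Wu(t)),\,z'-z\rangle$.

For $t>t'$, apply Lemma 1 at $y=z_\theta-Wu(t')$ with direction $-e$ and $\ell=t-t'$. The quantity $D$ in that lemma equals $\psi_\theta'(t)-\psi_\theta'(t')$. Hence
$$|h_\theta(t)-h_\theta(t')|\le\Lambda|z-z'|\Big(1+\tfrac12(t-t')\big(\psi_\theta'(t)-\psi_\theta'(t')\big)\Big), \tag{3}$$
$$|h_\theta(t)-h_\theta(t')|\le\Gamma|z-z'|\Big(7\big(\psi_\theta'(t)-\psi_\theta'(t')\big)+\frac2{t-t'}\Big). \tag{4}$$

Let $T,T'$ be independent with law $P_\theta$. For Borel $S\subset I$, differentiation under the integral gives
$$\partial_\theta P_\theta(S)=-\mathrm{Cov}\big(\mathbf 1_S(T),h_\theta(T)\big)=-\mathbb E\big[(h_\theta(T)-h_\theta(T'))\,\mathbf 1\{T\in S,\ T'\notin S\}\big]. \tag{5}$$
By symmetry, the absolute value of (5) is at most $\frac12\mathbb E|h_\theta(T)-h_\theta(T')|$. By (3) and Lemma 2(a), this is at most $\delta_1$. Integrating in $\theta$ gives $d_{TV}(P_0,P_1)\le\delta_1$.

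Next take $S=I\cap(s,\infty)$ in (5). By (4) and Lemma 2(b,c),
$$|\partial_\theta P_\theta(S)|\le(7+2)\,\Gamma|z-z'|\,p_\theta(s)=\delta_2\,p_\theta(s).$$
Since $p_\theta>0$ on $I$, the implicit function theorem shows that every quantile of $P_\theta$ of level in $(0,1)$ has $\theta$-derivative at most $\delta_2$ in absolute value. Coupling by quantiles gives $\mathcal W_\infty(P_0,P_1)\le\delta_2$.

**Step 3: all log-concave priors.** Let $g:\mathbb R^m\to[0,1]$ be continuous. Let $\tilde g$ be either of the continuous functions
$$g+\delta_1\qquad\text{or}\qquad u\mapsto\max_{|v|\le\delta_2}g(u+v).$$
In both cases Step 2 gives $\int g(u(t))\,dP_0\le\int\tilde g(u(t))\,dP_1$. Write $K_z(u)=q(z-Wu)e^{-\alpha|u|^2/2}$. Clearing denominators and letting $\eta\to0$, we obtain
$$\int_NgK_z\int_NK_{z'}\le\int_N\tilde gK_{z'}\int_NK_z$$
for every needle. Apply localization to $F$ restricted to a ball, and let the radius tend to infinity. Monotone convergence yields
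$$\int g\,d\pi_z\le\int\tilde g\,d\pi_{z'}.$$

The first choice of $\tilde g$ gives $d_{TV}(\pi_z,\pi_{z'})\le\delta_1$. For the second choice, take a closed set $S$ and $g=(1-n\,\mathrm{dist}(\cdot,S))_+$. Letting $n\to\infty$ gives $\pi_z(S)\le\pi_{z'}\{\mathrm{dist}(\cdot,S)\le\delta_2\}$. Strassen's theorem then gives $\mathcal W_\infty(\pi_z,\pi_{z'})\le\delta_2$. $\square$

## A.2 Theorem 1: lower bounds

*Proof.* Fix $y$, and write $\rho=\rho(y)$ and $R=R(y)$. A nearest boundary point of $B_y$ gives a unit vector $e$ with $\Delta_y(\rho e)=1$.

**Case 1: total variation.** Choose $\gamma$ so that $\varphi(t)=V(y+te)-V(y)-\gamma t$ satisfies $\varphi(\rho)=\varphi(-\rho)=\frac12$. Since $\varphi(0)=0$, convexity gives $\varphi(t)\ge|t|/(2\rho)$ for $|t|\ge\rho$. As $\min\varphi\le0$,
$$\int e^{-(\varphi-\min\varphi)}\le2\rho+4\rho e^{-1/2}<5\rho.$$
Thus the continuous probability density $p\propto e^{-\varphi}$ has $\max p\ge1/(5\rho)$.

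Take $W=-e$ and $U\sim N(\gamma\tau^2,\tau^2)$. At $z=y+\eta e$, the posterior density is proportional to $\exp(-\varphi(t+\eta)-t^2/(2\tau^2))$. It converges to $p(\cdot+\eta)$ in total variation as $\tau\to\infty$. Testing on a half-line that ends at a maximizer of $p$ gives
$$\liminf_{\eta\downarrow0}\frac{d_{TV}(p,p(\cdot+\eta))}\eta\ge\max p.$$
For each $\tau$, replace $(U,W)$ by $(U/\lambda,\lambda W)$ with $\lambda\ge\max\{\sigma,\tau\sqrt\alpha\}$. This preserves total variation and gives an LCM with parameters $(q,\alpha,\sigma)$. Hence $L_{TV}\ge1/(5\rho)$.

**Case 2: the mean.** Choose a subgradient $b\in\partial V(y)$ and set
$$G(h)=V(y+h)-V(y)-\langle b,h\rangle.$$
Then $G$ is convex, $G\ge0=G(0)$, and $G(h)+G(-h)=\Delta_y(h)$.

One of $G(\pm\rho e)$ is at least $\frac12$, so one of $G(\pm2\rho e)$ is at least $1$. Hence $G(h_0)=1$ for some $h_0$ with $|h_0|\le2\rho$. Take $\xi\in\partial G(h_0)$. From $G(0)=0$ we get $\langle\xi,h_0\rangle\ge1$, so $|\xi|\ge1/(2\rho)$. With $n=\xi/|\xi|$, we have $G(h)\ge1+|\xi|(\langle n,h\rangle-2\rho)$ for all $h$. Therefore
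$$G(h)\ge\frac{\langle n,h\rangle}{2\rho}\qquad\text{whenever }\langle n,h\rangle\ge2\rho. \tag{6}$$

Choose $k\in B_y$ with $|k|=R$ and $\langle n,k\rangle\ge0$. Then $G(\pm k)\le1$, so (6) forces $\langle n,k\rangle\le2\rho$. Define
$$w=\frac k6+14\rho n,\qquad \varphi_1(t)=G(-k+(t+6)w),\qquad \varphi_2(t)=G(k+(t-6)w),$$
and note that $|w|\ge R/6$. Let $\nu_i$ have density proportional to $\exp(-\varphi_i(t)-t^2/2)$. We locate the two modes.

- We have $\varphi_1(-6)\le1$. Also $\langle n,w-k\rangle\ge12\rho$, so $\varphi_1(-5)\ge6$ by (6). The right derivative of $\varphi_1$ at $-5$ is thus at least $5$, and the mode of $\nu_1$ is at most $-5$.
- We have $\varphi_2\ge0$ and $\varphi_2(6)\le1$. Every subgradient of $\varphi_2$ at $-\frac16$ is thus less than $\frac16$, and the mode of $\nu_2$ is at least $-\frac16$.

By Lemma 3, each mean is within $1$ of the corresponding mode. The two means therefore differ by at least $5-\frac16-2=\frac{17}6$.

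Now set
$$\tau=\min\{|w|/\sigma,\ 1/\sqrt\alpha\},\qquad T\sim N(\langle b,w\rangle,1),\qquad U=\tau T,\qquad W=-w/\tau.$$
This is an LCM with parameters $(q,\alpha,\sigma)$. The posteriors of $T$ at $z_1=y-k+6w$ and $z_2=y+k-6w$ are $\nu_1$ and $\nu_2$, and $|z_1-z_2|=168\rho$. Hence
$$L_{\rm mean}\ge\frac{17\,\tau}{6\cdot168\,\rho}\ge\frac\tau{60\rho}\ge\frac{\min\{R/\sigma,\ 1/\sqrt\alpha\}}{360\,\rho}.$$
Taking the supremum over $y$ in both cases completes the proof. $\square$

## A.3 Theorem 2

*Proof.* By Cauchy–Schwarz, the residuals satisfy $|z-z'|\le|x-x'|+L_f|a-a'|\le\delta$. The law of $H(x,a)$ is the image of $\pi_z$ under the map $u\mapsto[\bar s(u),u]$, which is $\sqrt{1+L_s^2}$-Lipschitz.

Measurable maps do not increase total variation, and an $L$-Lipschitz map multiplies $\mathcal W_\infty$ by at most $L$. Also $|r(x,a)-r(x',a')|\le\mathcal W_\infty(H(x,a),H(x',a'))$. All the claims now follow from Theorem 1. $\square$

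## A.4 Theorem 3

*Proof.* The residual $Z=X-f(A)=WU+\varepsilon$ is independent of $A$. The value of $r(X,A)$ and the conditional law of $H(X,A)$ given $(X,A)$ are functions of $Z$ alone. $\square$

## A.5 Theorem 4

*Proof.* Sufficiency follows from Theorem 3 in part 1, and from Theorem 2 applied to a single group in part 2. For necessity, write $S=WU\sim N(\mu,C)$.

**Part 1.** Let $e^{-\psi_a}$ be the density of $X$ in group $a$. It is smooth and positive. It is also log-concave, being a convolution of log-concave densities. Differentiating the Gaussian factor in the convolution gives Tweedie's formula,
$$\mathbb E[S\mid X=x,A=a]=\mu+C\nabla\psi_a(x).$$
The left side is a fixed linear function of $r(x,a)$. If $r(X,A)\perp A$, the image of $e^{-\psi_a}dx$ under $\nabla\psi_a$ is therefore the same for every $a$.

By uniqueness of moment measures, the laws of $S+\varepsilon_a$ are translates of one another. The characteristic function of $S$ has no zeros. Dividing by it shows that the laws of $\varepsilon_a$ are translates as well.

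**Part 2.** Fix $a$ and write $q_a=e^{-V}$. Suppose that $H(\cdot,a)$ is $L$-Lipschitz in total variation. Define
$$G(y)=V(y)+\tfrac12\langle C^{-1}y,y\rangle,\qquad \nu_\theta(dy)\propto e^{-G(y)+\langle\theta,y\rangle}dy.$$
The posterior of $\varepsilon_a$ given $X=x$ is $\nu_\theta$ with $\theta=C^{-1}(x-\mu)$, and every $\theta\in\mathbb R^d$ arises in this way. Let $Y_x$ have this law.

The posterior of $S$ is the law of $x-Y_x$, and it is a fixed linear image of the law of $H(x,a)$. Hence $d_{TV}(Y_x+h,Y_{x+h})\le L|h|$. Now apply Theorem 1 with latent variable $\varepsilon_a$, the identity matrix, and Gaussian noise $S$. It gives $d_{TV}(Y_x,Y_{x+h})\le\|C^{-1}\|^{1/2}|h|$. With $L'=L+\|C^{-1}\|^{1/2}$, we conclude that
$$d_{TV}(Y_x+h,Y_x)\le L'|h|\qquad\text{for all }x,h.$$

Testing on half-spaces shows that, for every unit vector $e$, the variable $\langle e,Y_x\rangle$ has a density bounded by $L'$. Its variance is therefore at least $c=1/(12L'^2)$, the value for a uniform density of height $L'$. The mean $M(\theta)$ of $\nu_\theta$ has Jacobian $\mathrm{Cov}(\nu_\theta)\succeq cI$, so
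$$|M(\theta)-M(\theta')|\ge c\,|\theta-\theta'|.$$

If $\theta\in\partial G(y)$, then $y$ is the mode of $\nu_\theta$. Lemma 3 then gives $|M(\theta)-y|\le K$, where $K=\sqrt{d\|C\|}$. For any $y,h$ and any $\theta_\pm\in\partial G(y\pm h)$, it follows that $c|\theta_+-\theta_-|\le2|h|+2K$. By convexity,
$$\Delta_y(h)\le G(y+h)+G(y-h)-2G(y)\le\langle\theta_+-\theta_-,h\rangle\le\frac{2|h|(|h|+K)}c.$$
The right side is at most $1$ on a ball whose radius does not depend on $y$. Thus $\Lambda(q_a)<\infty$.

**The final assertion.** Necessity follows from parts 1 and 2. For sufficiency, the model is an LCM with $\alpha>0$, so $\Gamma\le\Lambda/\sqrt\alpha<\infty$. The function $f$ is Lipschitz because $\mathcal A$ is finite. Theorems 2 and 3 therefore apply. $\square$

# B Lemmas for Proofs

The first lemma bounds the change of the whole gradient along a segment by the change of its component along that segment.

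**Lemma 1.** Consider an LCM. Let $y\in\mathbb R^d$, let $e\in\mathbb R^m$ be a unit vector, and let $\ell>0$. For $p\in\partial V(y)$ and $p'\in\partial V(y+\ell We)$, put $D=\langle p'-p,We\rangle+\alpha\ell$. Then
$$|p'-p|\le\Lambda\Big(1+\frac{\ell D}2\Big),\qquad\qquad|p'-p|\le\Gamma\Big(7D+\frac2\ell\Big).$$

*Proof.* Both terms of $D$ are nonnegative, the first by monotonicity of subgradients. Put $k=\ell We/2$ and $c=y+k$. Add the subgradient inequalities
$$V(c+h)\ge V(c+k)+\langle p',h-k\rangle,\qquad V(c-h)\ge V(c-k)+\langle p,k-h\rangle.$$
Since $\langle p'-p,k\rangle\le\ell D/2$, this gives
$$\Delta_c(h)\ge\Delta_c(k)+\langle p'-p,h\rangle-\ell D/2. \tag{7}$$
Maximize over $|h|\le\rho(c)$ and use $\Delta_c(k)\ge0$ to get
$$\rho(c)\,|p'-p|\le1+\ell D/2. \tag{8}$$
This proves the first inequality.

For the second, assume $\Gamma<\infty$. Call the segment, with its chosen subgradients, *short* if $\ell D\le2$ and *long* otherwise.

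For a short segment, (7) with $h=0$ gives $k\in B_c$, so $R(c)\ge\sigma\ell/2$. Also $\alpha\ell^2\le2$. Hence $\min\{R(c)/\sigma,1/\sqrt\alpha\}\ge\ell/2$, and so $1/\rho(c)\le2\Gamma/\ell$. By (8),
$$|p'-p|\le\Gamma(D+2/\ell)\qquad\text{for short segments.} \tag{9}$$

We claim that
$$|p'-p|\le\Gamma(7D-4/\ell)\qquad\text{for long segments.} \tag{10}$$
Use induction on the least $j\ge1$ with $\ell D\le2^{j+1}$. Bisect the segment and choose any subgradient at the midpoint. The halves have parameters $(\ell/2,D_1)$ and $(\ell/2,D_2)$, where $D_1,D_2\ge0$ and $D_1+D_2=D$. Each half is short or satisfies the induction hypothesis. By the triangle inequality, $|p'-p|/\Gamma$ is at most

- $D+8/\ell$ if both halves are short, which is at most $7D-4/\ell$ because $\ell D>2$;
- $7D+4/\ell-8/\ell$ if exactly one half is short;
- $7D-16/\ell$ if both halves are long.

This proves (10). Together, (9) and (10) give the second inequality. $\square$

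**Lemma 2.** Let $p=e^{-\psi}$ be a probability density on $[t_0,t_1]$, with $\psi$ convex and $C^1$. Let $T,T'$ be independent with density $p$, and let $s\in(t_0,t_1)$. Then

(a) $\mathbb E\big[(T-T')(\psi'(T)-\psi'(T'))\big]\le2$;

(b) $\mathbb E\big[(\psi'(T)-\psi'(T'))\,\mathbf 1\{T'<s<T\}\big]\le p(s)$;

(c) $\mathbb E\big[(T-T')^{-1}\,\mathbf 1\{T'<s<T\}\big]\le p(s)$.

*Proof.* (a) Let $\bar t=\mathbb ET$. The left side equals $2\int(t-\bar t)\psi'p$. Integration by parts gives
$$\int(t-\bar t)\psi'p=1-(t_1-\bar t)p(t_1)-(\bar t-t_0)p(t_0)\le1.$$

(b) Let $\omega=\Pr\{T<s\}$. Since $\psi'p=-p'$, the left side equals
$$\omega\big(p(s)-p(t_1)\big)+(1-\omega)\big(p(s)-p(t_0)\big)\le p(s).$$

(c) Extend $p$ by zero. Substitute $t=s+(1-\lambda)v$ and $t'=s-\lambda v$, with $v>0$ and $0<\lambda<1$. The Jacobian is $v=t-t'$, so the left side equals $\int_0^1\int_0^\infty p(t)p(t')\,dv\,d\lambda$.

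Since $s=\lambda t+(1-\lambda)t'$, log-concavity and the arithmetic–geometric mean inequality give
$$p(t)p(t')\le p(s)\,p(t)^{1-\lambda}p(t')^\lambda\le p(s)\big[(1-\lambda)p(t)+\lambda p(t')\big].$$
For each $\lambda$, the bracket integrates over $v$ to $\Pr\{T>s\}+\Pr\{T<s\}=1$. $\square$

The last lemma is standard. We include a proof that needs no smoothness.

**Lemma 3.** Let $G:\mathbb R^n\to\mathbb R$ be such that $G-\beta|\cdot|^2/2$ is convex for some $\beta>0$, and let $y_*$ minimize $G$. If $Y$ has density proportional to $e^{-G}$, then $|\mathbb EY-y_*|^2\le\mathbb E|Y-y_*|^2\le n/\beta$.

*Proof.* Assume $y_*=0$ and $G(0)=0$. The convex function $G-\beta|\cdot|^2/2$ has $0$ as a subgradient at $0$, so it is nondecreasing along rays from $0$. For $0<\lambda<1$, this gives
$$G(\lambda y)\le G(y)-(1-\lambda^2)\beta|y|^2/2.$$
Exponentiating and integrating, we get $\mathbb E\exp\big((1-\lambda^2)\beta|Y|^2/2\big)\le\lambda^{-n}$. By Jensen's inequality, $\beta\,\mathbb E|Y|^2\le-2n\log\lambda/(1-\lambda^2)$. Let $\lambda\uparrow1$. $\square$

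# C Explanation of the Examples

**Example 1.** For Gaussian noise with covariance $\Sigma$, we have $\Delta_y(h)=\langle\Sigma^{-1}h,h\rangle$. Hence $\rho=\sqrt{\lambda_{\min}}$ and $R=\sqrt{\lambda_{\max}}$.

For Laplace noise, $\Delta_y(h)=2\sum_i(|h_i|-|y_i|)_+$. The smallest cell is $B_0$, whose inradius is $1/(2\sqrt d)$. At $y=(t,0,\dots,0)$ with $t>0$, we have $R\ge t$ and $\rho\le\frac12$. Thus $\kappa=\infty$.

For quartic noise, $\Delta_y(h)=4|y|^2|h|^2+8\langle y,h\rangle^2+2|h|^4$. Thus $\rho(y)\le1/(2|y|)$, and $\Lambda=\infty$. Moreover $4|y|^2R^2+2R^4\le1$. For $|h|\le R/\sqrt3$, this gives $\Delta_y(h)\le12|y|^2|h|^2+2|h|^4\le1$. Hence $\kappa\le\sqrt3$.

**Example 2.** The posterior at $z=(n,t)$ is proportional to
$$\mathbf 1\{u_1\ge u_2^2\}\,e^{-2(u_1-n)_+}\cdot\tfrac12e^{-|u_2-t|}.$$
Put $v=u_2^2$. For $v\le n$, integration over $u_1\ge v$ gives mass $n-v+\frac12$ and first moment $\frac12(n^2-v^2)+\frac n2+\frac14$. For fixed $t$, using these formulas also on $\{v>n\}$ changes the integrals over $u_2$ by $O(n^2e^{-\sqrt n})$.

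Under the density $\frac12e^{-|u_2-t|}$, the mean of $v$ is $t^2+2$. Therefore
$$\mathbb E_{\pi_{(n,t)}}U_1=\frac{n^2/2+n/2+O(1)}{n-t^2-3/2+o(1)},$$
which gives (2).

# D Related Work

**Fairness.** Beyond the Gaussian model, [GCM] proves IF of the posterior mean for one conjugate Gamma–exponential model, and SP for a class of deterministic models. Those models lie outside Definition 2. Generali Lince et al. (2026) express CF as parity conditional on a latent variable and use this for post-processing.

**Posterior stability.** For $d=m=1$ and $W=1$, the monotonicity theorem of Efron (1965) implies $\mathcal W_\infty(\pi_z,\pi_{z'})\le|z-z'|$ for all log-concave priors and noise. Saumard & Wellner (2014) ask for higher-dimensional versions and note that the direct coordinatewise extension fails. Theorem 1 determines when the Lipschitz consequence extends, up to a constant and uniformly over priors: exactly when $\kappa<\infty$. In dimension one, $\kappa=1$ automatically.

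Dolera & Mainini (2020) give sufficient conditions for a general posterior to be Lipschitz in $d_{TV}$, $\mathcal W_1$ or $\mathcal W_2$. Their conditions involve derivatives of the posterior and Poincaré constants, and must be checked for the prior at hand. The constants in Theorem 1 depend only on $(q,\alpha,\sigma)$ and have matching lower bounds.

Khudiakova et al. (2024) bound $\mathcal W_\infty$ between a strongly log-concave density and a log-Lipschitz perturbation of it. Their result already gives a Lipschitz bound when $\nabla V$ is Lipschitz and the posteriors are uniformly strongly log-concave, which includes Gaussian noise. Theorem 1 needs neither hypothesis, and so also covers the Laplace and quartic cases.

**Techniques.** Gopi et al. (2023) used localization to compare a strongly log-concave density with a perturbation of it, in the setting of differential privacy. Step 3 of Appendix A.1 follows the same general strategy. Kovalev & Maldonado (2005) relate round sections of a convex function to a quantitative monotonicity of its gradient. The second inequality of Lemma 1 is an analogue of that relation which uses only one height. The uniqueness statement behind part 1 of Theorem 4 is due to Cordero-Erausquin & Klartag (2015), and our contribution there is the reduction of statistical parity to it.
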